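\documentclass{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}

\newcommand{\eps}{\epsilon}
\newcommand{\dc}{\mathcal{A}}
\newcommand{\ctr}{\mathcal{C}}
\newcommand{\vecx}{\bm{x}}
\newcommand{\xpar}{\bm{x}_i^{par}}
\newcommand{\prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\expec}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\variance}[1]{\mathbf{Var}\left[#1\right]}
\newcommand{\nonuniform}{\textsc{NonUniform}}
\newcommand{\distctr}{\textsc{DistCounter}}
\newcommand{\para}[1]{\medskip\noindent{\bf #1}}

\title{A Short Proof for Learning Graphical Models from a Distributed Stream}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the training data for a Bayesian network arrives at many sites, keeping
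the model up to date costs communication. Zhang, Tirthapura and Cormode showed
that their \nonuniform{} algorithm tracks the maximum likelihood estimate (MLE)
with a number of messages logarithmic in the length of the stream. Their
argument combines an imported counting protocol, moment bounds for two products
of estimates, and a median over independent runs.

We give a short proof that includes the counting protocol. Each site rounds its
count using one random offset. The logarithm of a query answer is then nearly
unbiased and depends only slightly on each offset, so one application of
McDiarmid's inequality proves the theorem. No median is needed, and the factor
$\log(1/\delta)$ in the cost, for failure probability $\delta$, improves to its
square root.
\end{abstract}

\section{Introduction}

A Bayesian network describes a distribution on $n$ variables by one table of
conditional probabilities per variable. Fitting the tables amounts to counting,
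since the maximum likelihood value of each entry is a ratio of two frequencies.
Suppose now that $m$ observations arrive over time at $k$ sites, and that a
coordinator must be ready to evaluate the model at any moment. Exact
frequencies would require a message for every observation. Approximate ones are
much cheaper, but a single query multiplies and divides $2n$ of them, and their
errors accumulate.

Zhang, Tirthapura and Cormode~\cite{ZTC18} showed how to control this
accumulation. Their main result (Theorem~2 there) is that the \nonuniform{}
algorithm matches the MLE within a factor $e^{\pm\eps}$, with probability
$1-\delta$, using
\begin{equation}
\label{eq:original}
O\Big(\Gamma\cdot\frac{\sqrt{k}}{\eps}\cdot\log\frac1\delta\cdot\log m\Big)
\end{equation}
messages, where $\Gamma$ depends only on the sizes of the tables.

Our observation is that the analysis becomes almost immediate if each estimate
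is an exactly known count $L$ plus $k$ nonnegative terms, each uncertain by only
a small fraction of $L$. Such an estimate never falls below $L$, and above $L$
the logarithm is nearly linear on the scale of these uncertainties. After
taking logarithms, errors from different sites, from different variables, and
from numerators and denominators can all be treated in the same step.

\para{Contributions.}

\noindent --- We prove the main theorem of~\cite{ZTC18}, with the same counters,
error parameters and query rule, from McDiarmid's inequality alone
(Section~\ref{sec:algo}). We supply the implementation of the counter subroutine
and analyze it in full. The cost bound holds on every execution and improves
on~\eqref{eq:original} in its dependence on $\delta$.

\noindent --- If the counter subroutine is instead taken as a black box, as
in~\cite{ZTC18}, we show that~\eqref{eq:original} follows in one paragraph from
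Markov's inequality (Section~\ref{sec:blackbox}).

\noindent --- We settle two points about the statement. The answers can be made
to form a probability distribution at no extra cost (Section~\ref{sec:normal}).
The guarantee is per query, here and in the original proof, and no algorithm
with short messages can make it simultaneous over all queries at
cost~\eqref{eq:original} (Section~\ref{sec:all}).

\smallskip
The main proof uses nothing from Section~\ref{sec:ext}.

\section{Prior and Related Work}

The only earlier proof of the theorem that we know is that of Zhang {\em et
al.}~\cite{ZTC18}. The algorithm, its cube-root allocation of the error budget,
and the insight that independent relative errors add in squares are all theirs.

Distributed counting has a longer history. Keralapura {\em et al.}~\cite{KCR06}
gave deterministic protocols, and rounds that end after $k$ signals from the
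sites appear in Cormode {\em et al.}~\cite{CMY08}. Huang {\em et
al.}~\cite{HYZ12} obtained the optimal randomized cost, and theirs is the
counter used in~\cite{ZTC18}. Its sites report at randomly sampled arrivals.
The coordinator corrects for a truncated geometric delay, and the reports are
resampled whenever the sampling rate changes.

The counter closest to ours is the base protocol of Xiong {\em et
al.}~\cite{XZH23}. It begins each round from an exact count, cuts each local
stream into blocks, and reports at a random threshold in every block. Their
bound for a single count already has a square-root dependence on
$\log(1/\delta)$. We use this design with the same threshold in all blocks of a
site, which is classical systematic sampling~\cite{MM44}, and with deterministic
rounds. We claim no novelty for these ingredients; our contribution is the
short route from them to the theorem. Cohen {\em et al.}~\cite{CSS25} give
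another simple counter, which also withstands adaptive inputs. Its rounds end at
random times, which makes the analysis at a fixed time more delicate.

\section{Preliminaries}
\label{sec:prelim}

Each of $k$ sites has an instantaneous two-way channel to the coordinator, and a
broadcast counts as $k$ messages. A message carries the name of one counter and
at most one count. As in~\cite{HYZ12}, on which~\cite{ZTC18} relies, the stream
and its division among the sites are arbitrary but do not depend on the
algorithm's random choices. Logarithms inside $O(\cdot)$ are taken to be at
least $1$. Throughout, $0<\eps,\delta<1$ and $\ell=\ln(2/\delta)>\ln 2$.

\para{The MLE.}
We are given a directed acyclic graph on variables $X_1,\ldots,X_n$. Variable
$X_i$ has $J_i$ values, and its parents have $K_i$ joint values ($K_i=1$ if
there are no parents). For an assignment $\vecx$, let $\xpar$ be its restriction
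to the parents of $X_i$. Let $\ctr_i(x_i,\xpar)$ and $\ctr_i(\xpar)$ count the
observations so far that agree with the indicated values, and let
$\dc_i(x_i,\xpar)$ and $\dc_i(\xpar)$ be the coordinator's estimates of these
counts. The MLE and the coordinator's answer to the query $\vecx$ are
\begin{equation}
\label{eq:query}
\hat P(\vecx)=\prod_{i=1}^n\frac{\ctr_i(x_i,\xpar)}{\ctr_i(\xpar)},
\qquad
\tilde P(\vecx)=\prod_{i=1}^n\frac{\dc_i(x_i,\xpar)}{\dc_i(\xpar)}.
\end{equation}
In both products, a factor with denominator zero is read as $1/J_i$.

\begin{definition}
\label{def:approx}
An algorithm maintains an $(\eps,\delta)$-approximation to the MLE if, for each
time and each assignment $\vecx$, with probability at least $1-\delta$,
\begin{equation}
\label{eq:goal}
e^{-\eps}\hat P(\vecx)\le\tilde P(\vecx)\le e^{\eps}\hat P(\vecx).
\end{equation}
\end{definition}

This is the guarantee proved in~\cite{ZTC18}. We return to the order of the
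quantifiers in Section~\ref{sec:all}.

\para{The \nonuniform{} Algorithm.}
The algorithm calls a subroutine $\distctr(\nu,\delta)$, specified for
$k\le1/\nu^2$, which maintains an estimate $\dc$ of a count $\ctr$ with
\begin{equation}
\label{eq:spec}
\expec{\dc}=\ctr,\qquad\variance{\dc}\le(\nu\ctr)^2.
\end{equation}
It runs an independent instance for every count, with tolerance $\nu_i$ for the
$J_iK_i$ numerators of variable $i$ and $\mu_i$ for its $K_i$ denominators,
where
\[
\nu_i=\frac{\eps(J_iK_i)^{1/3}}{16\alpha},\quad
\mu_i=\frac{\eps K_i^{1/3}}{16\beta},\qquad
\alpha=\Big(\sum_i(J_iK_i)^{2/3}\Big)^{1/2},\quad
\beta=\Big(\sum_iK_i^{2/3}\Big)^{1/2}.
\]
The constant in~\eqref{eq:original} is $\Gamma=\alpha^3+\beta^3$. Substitution
gives the only properties of these values that we need:
\begin{equation}
\label{eq:budget}
\sum_i\nu_i^2=\sum_i\mu_i^2=\frac{\eps^2}{256},\qquad
\sum_i\Big(\frac{J_iK_i}{\nu_i}+\frac{K_i}{\mu_i}\Big)=\frac{16\Gamma}{\eps}.
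\end{equation}
Through the subroutine (Lemma~4 of~\cite{ZTC18}), the bound~\eqref{eq:original}
carries the hypothesis
\begin{equation}
\label{eq:sites}
k\le1/\nu_i^2\quad\text{and}\quad k\le1/\mu_i^2\qquad\text{for all }i.
\end{equation}

\para{Concentration.}
We use one standard inequality.

\begin{fact}[McDiarmid~\cite{McD89}]
\label{fact:mcd}
Let $Y$ be a function of finitely many independent random variables. Suppose
that changing the $j$th variable alone changes $Y$ by at most $c_j$, and that
$\sum_jc_j^2\le v$. Then $\prob{|Y-\expec{Y}|\ge t}\le2e^{-2t^2/v}$ for all
$t>0$.
\end{fact}

\section{MLE Approximation by Random Rounding}
\label{sec:algo}

\subsection{A Rounding Counter}
\label{sec:counter}

To implement $\distctr(\nu,\delta)$, set $\eta=\nu/\sqrt{k\ell}$. Each site $s$
draws an independent uniform offset $U_s\in[0,1)$, once. The counter works in
rounds. Everyone knows the exact count $L$ at the start of the current round
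(initially $L=0$), and site $s$ knows the number $N_s$ of increments it has
received since then. Thus $\ctr=L+\sum_sN_s$. Let $w=\max\{1,\eta L\}$.

\begin{enumerate}
\item Site $s$ sends a {\em report} whenever $\lfloor N_s/w+U_s\rfloor$
increases. This integer starts at $0$ and moves in unit steps, so the
coordinator knows
\[
\dc=L+\sum_{s=1}^k w\lfloor N_s/w+U_s\rfloor .
\]
\item Site $s$ also sends a {\em tick} after every $b=\lfloor L/k\rfloor+1$ of
its increments in the round. On receiving the $k$th tick of the round, the
coordinator collects all the $N_s$, broadcasts the new $L$, and starts a new
round.
\end{enumerate}

\begin{lemma}
\label{lem:cost}
Over at most $m$ increments, the counter sends $O((1/\eta+k)\log m)$ messages.
\end{lemma}

\begin{proof}
A completed round has at least $kb\ge L+1$ increments, so it at least doubles
$L+1$. Hence there are $O(\log m)$ rounds. Any round has at most $kb$
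increments covered by ticks and fewer than $b$ others per site, so at most
$2kb\le2(L+k)$ in all. It therefore has at most $2(L+k)/w+k\le2/\eta+3k$
reports. Its ticks, collection and broadcast take at most $4k$ messages.
\end{proof}

Now fix a time. The rounds do not depend on the offsets, so $L$, $w$ and the
$N_s$ are constants. For real $a$, the variable $\lfloor a+U_s\rfloor$ equals
$\lfloor a\rfloor$ or $\lceil a\rceil$ and has mean $a$. So the $s$th summand of
$\dc$ has mean $N_s$; it is constant if $w=1$, and otherwise varies by at most
$w=\eta L$. In summary,
\begin{equation}
\label{eq:shape}
\begin{gathered}
\dc=L+\textstyle\sum_{s=1}^kZ_s(U_s)\ \text{ and }\ \expec{\dc}=\ctr,\ \text{ where}\\
\text{each function $Z_s$ is nonnegative and varies by at most $\eta L$.}
\end{gathered}
\end{equation}
In particular $\variance{\dc}\le k(\eta L)^2/4\le(\nu\ctr)^2$, so the counter
meets the specification~\eqref{eq:spec}. If $\ctr=0$, then clearly $\dc=0$.

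\begin{lemma}
\label{lem:log}
Suppose that \eqref{eq:shape} holds and $\ctr>0$. Then $\dc>0$, changing one
offset changes $\ln\dc$ by at most $\eta$, and
$|\expec{\ln(\dc/\ctr)}|\le k\eta^2/8$.
\end{lemma}

\begin{proof}
If $L=0$, the $Z_s$ are constant and $\dc=\ctr$. Otherwise $\dc$ and $\ctr$ lie
in $[L,\infty)$, where the first two derivatives of $\ln$ are at most $1/L$ and
$1/L^2$ in absolute value. One offset moves $\dc$ by at most $\eta L$, and so
moves $\ln\dc$ by at most $\eta$. By Taylor's theorem,
\[
\Big|\ln\frac{\dc}{\ctr}-\frac{\dc-\ctr}{\ctr}\Big|\le\frac{(\dc-\ctr)^2}{2L^2}.
\]
The linear term has mean zero, and the right side has mean
$\variance{\dc}/(2L^2)\le k\eta^2/8$.
\end{proof}

\subsection{\nonuniform{} Using Rounding Counters}

\begin{theorem}
\label{thm:main}
With the counter of Section~\ref{sec:counter}, \nonuniform{} maintains an
$(\eps,\delta)$-approximation to the MLE. Under~\eqref{eq:sites}, every
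execution on $m$ observations sends
\[
O\Big(\Gamma\cdot\frac{\sqrt k}{\eps}\cdot\sqrt{\log\frac1\delta}\cdot\log m\Big)
\]
messages, which is within~\eqref{eq:original}. Without~\eqref{eq:sites}, it
sends at most $O(k\sum_iJ_iK_i\log m)$ further messages.
\end{theorem}

\begin{proof}
Fix a time and a query $\vecx$. An estimate is zero exactly when its count is
zero. Hence factors with denominator zero agree in the two
products~\eqref{eq:query} and can be dropped. If a remaining numerator is zero,
both products vanish and~\eqref{eq:goal} holds. Otherwise,
\[
Y=\ln\frac{\tilde P(\vecx)}{\hat P(\vecx)}=\sum_j\pm\ln\frac{\dc_j}{\ctr_j},
\]
where $j$ ranges over at most one numerator and one denominator per variable.
By Lemma~\ref{lem:log}, each of the $k$ offsets of counter $j$ changes $Y$ by at
most that counter's parameter $\eta_j$. By~\eqref{eq:budget},
\[
\sum_jk\eta_j^2\le\frac1\ell\sum_i(\nu_i^2+\mu_i^2)=\frac{\eps^2}{128\ell}=:v .
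\]
Lemma~\ref{lem:log} also gives $|\expec{Y}|\le v/8\le\eps/2$. Therefore, by
Fact~\ref{fact:mcd},
\[
\prob{|Y|>\eps}\le\prob{|Y-\expec{Y}|\ge\eps/2}\le2e^{-64\ell}\le\delta .
\]

By Lemma~\ref{lem:cost}, a counter of tolerance $\nu$ sends
$O((\sqrt{k\ell}/\nu+k)\log m)$ messages. There are at most $2\sum_iJ_iK_i$
counters, and by~\eqref{eq:budget} their values of $1/\nu$ sum to
$16\Gamma/\eps$. Under~\eqref{eq:sites} we have $k\le\sqrt k/\nu$, so the term
$k$ is absorbed.
\end{proof}

\para{Comparison with the Original Proof.}
The argument in~\cite{ZTC18} has three layers. The counter theorem
of~\cite{HYZ12} combines the sites. Second moments of products and Chebyshev's
inequality combine the variables, once for the numerators and once for the
denominators. A median over copies of the whole algorithm then reduces the
failure probability. Here the counter is analyzed by rounding one number per
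site, and a single use of Fact~\ref{fact:mcd} combines the sites, combines the
variables and gives the failure probability. The Lagrange multiplier calculation
of~\cite{ZTC18} explains the choice of tolerances, but only the
identities~\eqref{eq:budget} are needed for the proof.

\section{Variants and Extensions}
\label{sec:ext}

\subsection{Black-Box Counters}
\label{sec:blackbox}

Linearizing the logarithm, as in the delta method of statistics, also shortens
the proof when the original counter is kept. For $k\le1/\nu^2$, that counter
satisfies~\eqref{eq:spec} with $O(\frac{\sqrt k}{\nu}\log m)$ expected
messages~\cite[Section~2.1]{HYZ12}.

\begin{lemma}
With any counter having these properties, the median answer of
$O(\log\frac1\delta)$ independent copies of \nonuniform{} is an
$(\eps,\delta)$-approximation to the MLE, at expected cost~\eqref{eq:original}.
\end{lemma}

\begin{proof}
For the positive counts used by a query, put $R_j=\dc_j/\ctr_j-1$,
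$S=\sum_j\pm R_j$ and $Q=\sum_jR_j^2$, with plus signs for numerators and minus
signs for denominators. The $R_j$ are independent with mean zero, so
$\expec{S^2}=\expec{Q}\le\eps^2/128$. By Markov's inequality,
$S^2+Q\le\eps^2/4$ with probability at least $15/16$. On this event all
$|R_j|\le1/2$. Zero counts are estimated exactly, by~\eqref{eq:spec}, and are
dealt with as in Theorem~\ref{thm:main}. In the remaining case, the bound
$|\ln(1+z)-z|\le z^2$ for $|z|\le1/2$ gives $|Y|\le|S|+Q\le\eps$. For odd
$r\ge\log_2(1/\delta)$, the median of $r$ copies fails with probability at most
$2^r16^{-r/2}\le\delta$. The cost follows from~\eqref{eq:budget}.
\end{proof}

\subsection{A Normalized Model}
\label{sec:normal}

Since \nonuniform{} estimates numerators and denominators separately, its
answers need not sum to one. This can be repaired by deleting the denominator
counters. Let all numerator counters of variable $i$ share the same $k$ offsets,
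drawn independently for different $i$, and define
$\dc_i(\xpar)=\sum_y\dc_i(y,\xpar)$.

\begin{lemma}
For this variant, $\tilde P$ is always a probability distribution that
factorizes over the given graph, and the conclusions of Theorem~\ref{thm:main}
hold.
\end{lemma}

\begin{proof}
Each estimated conditional distribution is nonnegative and sums to one, which
gives the first claim. The cost bound is unchanged. Let
$\eta_i=\nu_i/\sqrt{k\ell}$. Property~\eqref{eq:shape} is preserved when
estimates with the same $\eta$ and the same offsets are added, so
Lemma~\ref{lem:log} applies to the new denominators too. Define $Y$ as before.
An offset of variable $i$ changes $Y$ by at most $2\eta_i$, and
$\sum_ik(2\eta_i)^2=\eps^2/(64\ell)$. Also
$|\expec{Y}|\le\sum_ik\eta_i^2/4\le\eps/2$. Fact~\ref{fact:mcd} gives
$\prob{|Y|>\eps}\le2e^{-32\ell}\le\delta$.
\end{proof}

\subsection{All Queries at Once}
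\label{sec:all}

Definition~2 of~\cite{ZTC18} can be read as asking that, with probability
$1-\delta$, \eqref{eq:goal} hold for all $\vecx$ together, although the proof
there treats one given $\vecx$. Running our algorithm with failure probability
$\delta/\prod_iJ_i$ gives the simultaneous guarantee by a union bound, with
$\log\frac1\delta+\sum_i\log J_i$ under the square root in
Theorem~\ref{thm:main}.

Some increase over~\eqref{eq:original} is unavoidable. Take $n$ binary variables
with no edges, and let $k=1$, $m=n$, $\eps=1/10$ and $\delta=1/4$. Then
\eqref{eq:sites} holds, $\Gamma=3n^{3/2}$, messages have $O(\log n)$ bits,
and~\eqref{eq:original} is $O(n^{3/2}\log n)$.

\begin{lemma}
In this setting, suppose that at each time, with probability at least $3/4$, the
coordinator's model satisfies~\eqref{eq:goal} for all $\vecx$. Then on some
stream the expected number of messages is $\Omega(n^2/\log n)$.
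\end{lemma}

\begin{proof}
By Fact~\ref{fact:mcd}, a Hamming ball of radius $n/4$ holds at most a
$2e^{-n/8}$ fraction of $\{0,1\}^n$. Greedy selection thus gives a set $W$ of
$2^{\Omega(n)}$ points at pairwise distance at least $n/4$. Draw the
observations $z_1,\ldots,z_n$ independently and uniformly from $W$.

Fix $z_1,\ldots,z_{t-1}$, and let $\hat P_z$ be the MLE at time $t$ when
$z_t=z$. Let $c_i\le n-1$ count the earlier observations that agree with $z$ in
coordinate $i$. Then $\hat P_z(z)=\prod_i\frac{c_i+1}{t}>0$, and for any other
$z'\in W$,
\[
\frac{\hat P_{z'}(z)}{\hat P_z(z)}
=\prod_{i:\,z'(i)\ne z(i)}\frac{c_i}{c_i+1}
\le\Big(1-\frac1n\Big)^{n/4}\le e^{-1/4}<e^{-2\eps}.
\]
So no model satisfies~\eqref{eq:goal} everywhere for both $\hat P_z$ and
$\hat P_{z'}$. Hence $z_t$ can be recovered with probability at least $3/4$ from
the earlier observations, the algorithm's random choices $\rho$, and the
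time-stamped transcript $\Pi$. By Fano's inequality~\cite{CT06}, its entropy
given these is at most $1+\frac14\log_2|W|$. As $\rho$ is independent of the
stream, the chain rule gives
\[
H(\Pi)\ge I(z_1,\ldots,z_n;\Pi\mid\rho)
\ge n\big(\tfrac34\log_2|W|-1\big)=\Omega(n^2).
\]
Since $\Pi$ has a prefix-free encoding with $O(\log n)$ bits per message and an
end marker, the lemma follows.
\end{proof}

Definition~\ref{def:approx} is therefore the reading under which the theorem
of~\cite{ZTC18} is true.

\section{Conclusion}

When each count is tracked by random rounding above an exact base, the guarantee
for \nonuniform{} reduces to a Taylor estimate and one bounded differences
inequality. The same argument lowers the dependence on the failure probability
and allows a normalized model. Two questions that we leave open are (1)~whether
the dependence on $\Gamma$ is optimal for individual queries, and (2)~whether
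the same cost can be achieved when the stream adapts to earlier answers,
as~\cite{CSS25} achieves for a single count at constant failure probability.

\begin{thebibliography}{9}

\bibitem{ZTC18}
Y.~Zhang, S.~Tirthapura, and G.~Cormode, ``Learning graphical models from a
distributed stream,'' in \emph{Proc. ICDE}, 2018. Statement numbers refer to
arXiv:1710.02103.

\bibitem{KCR06}
R.~Keralapura, G.~Cormode, and J.~Ramamirtham, ``Communication-efficient
distributed monitoring of thresholded counts,'' in \emph{Proc. SIGMOD}, 2006.

\bibitem{CMY08}
G.~Cormode, S.~Muthukrishnan, and K.~Yi, ``Algorithms for distributed functional
monitoring,'' in \emph{Proc. SODA}, 2008.

\bibitem{HYZ12}
Z.~Huang, K.~Yi, and Q.~Zhang, ``Randomized algorithms for tracking distributed
count, frequencies, and ranks,'' in \emph{Proc. PODS}, 2012. arXiv:1108.3413.

\bibitem{XZH23}
Z.~Xiong, X.~Zhu, and Z.~Huang, ``Adversarially robust distributed count
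tracking via partial differential privacy,'' in \emph{Proc. NeurIPS}, 2023.
arXiv:2311.00346.

\bibitem{MM44}
W.~G. Madow and L.~H. Madow, ``On the theory of systematic sampling, I,''
\emph{Annals of Mathematical Statistics}, vol.~15, pp.~1--24, 1944.

\bibitem{CSS25}
E.~Cohen, M.~Shechner, and U.~Stemmer, ``A simple and robust protocol for
distributed counting,'' arXiv:2509.05870, 2025.

\bibitem{McD89}
C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in
Combinatorics}. Cambridge University Press, 1989, pp.~148--188.

\bibitem{CT06}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed.
Wiley, 2006.

\end{thebibliography}
\end{document}
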